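# Sharp conditions for online detection of distributional changes in time series with general kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the null limit of the $U$-statistic monitoring procedure of Boniece, Horváth and Trapani (2026) for square-integrable kernels, with no trace-class condition and no regularity of eigenfunctions. Serial dependence enters through one summable coefficient, and no slower monotone decay rate suffices. For weight exponent $\beta$, the limit holds under a tail condition of order $1/(1-\beta)$ on the off-diagonal values of the degenerate kernel. This condition is also necessary for Page-type and full scans. For independent data and $\beta\ne1/2$ we characterize the admissible kernels completely; for the energy distance, the number of moments required is halved. We also treat logarithmic weights and justify a calibration that needs no spectral estimation.

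## 1 Introduction

Two-sample $U$-statistics, such as the energy distance and the maximum mean discrepancy, make it possible to monitor the whole marginal distribution of a time series, even when the observations are curves or networks. To react quickly, a monitoring rule should give large weight to short windows of recent data (Kutta and Dörnemann, 2025). Its false alarm rate then depends jointly on the spectrum of the kernel, the tails of the data and the serial dependence.

The most general null theory we know for such rules is Theorem 3.1 of Boniece, Horváth and Trapani (2026), henceforth BHT. Their proof writes the statistic as a quadratic form in the partial sums of a Hilbert-space-valued process. It needs absolutely summable eigenvalues, a Hölder condition on the eigenfunctions, and more than $\max\{4,2/(1-\beta)\}$ moments of that process.

For independent data, Boniece et al. (2025) need only a square-integrable kernel, but their boundaries do not depend on the length of the scanned window. Under dependence, Leucht (2012) and Leucht and Neumann (2013) study a single degenerate statistic rather than a scan. The Hölderian limits for dependent $U$-statistics in Račkauskas and Wendler (2020) and Giraudo (2026) come from the linear Hoeffding term, which cancels here. The recent monitors of Bastian and Kutta (2025) and Zhang et al. (2026) use different statistics.

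We work directly with the off-diagonal kernel values, using a Fuk–Nagaev-type maximal inequality for their sums over rectangles. The resulting theorem strictly contains that of BHT. It covers discontinuous kernels with non-summable eigenvalues, and it allows the metric itself as the kernel on any separable metric space. The limit has a centering constant that remains defined when the trace does not exist.

We then show that the conditions are sharp. Our tail condition is the analogue, for degenerate $U$-statistics, of the condition of Račkauskas and Suquet (2004) for partial sums. At the single exponent $\beta=1/2$ our answer is incomplete: $2+\epsilon$ moments of the kernel suffice, and two do not.

Section 2 describes the detector and the assumptions. Section 3 contains the limit theorems and their converses, Section 4 treats calibration, and Section 5 concludes. Proofs are in the Appendix.

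**Notation.** We write $\|\xi\|_p=(\mathsf E|\xi|^p)^{1/p}$. Set $[\xi]_2=\|\xi\|_2$ and, for $p>2$, $[\xi]_p=\sup_{x>0}x\,\mathsf P(|\xi|>x)^{1/p}$. The latter is equivalent to a norm, so $[\sum\xi_k]_p\le C\sum[\xi_k]_p$. Also $\|\xi\|_2\le C[\xi]_p$ and $[\xi]_p\le\|\xi\|_p$. Intervals of indices consist of integers, and $C$ may change from line to line.

## 2 Setting and monitoring statistics

Let $\{X_j\}$ take values in a separable metric space $(\mathcal X,\rho)$. As in Chu et al. (1996), $X_1,\dots,X_m$ is a historical sample with marginal law $F$. We work under the null hypothesis that all later observations also have law $F$.

Let $h$ be a symmetric measurable kernel. For $2\le b\le c\le d-2$ and $n=d-c$, put
$$
\mathcal U(b,c,d)=\frac2{bn}\sum_{i=1}^b\sum_{j=c+1}^dh(X_i,X_j)-\binom b2^{-1}\sum_{0<i<j\le b}h(X_i,X_j)-\binom n2^{-1}\sum_{c<i<j\le d}h(X_i,X_j).\tag{2.1}
$$

A *scheme* is a family of nonempty compact sets $\mathcal S(t)\subseteq\{(u,v):0\le u\le v\le t\}$ that is continuous in $t\ge0$ for the Hausdorff distance. All schemes of BHT qualify. The main examples are the Page scheme $\{(0,v):v\le t\}$ and the full scheme $\{(v,v):v\le t\}$. Let
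$$
\mathcal S_k=\{(\lfloor mu\rfloor,\lfloor mv\rfloor):(u,v)\in\mathcal S(k/m),\ \lfloor mv\rfloor\le k-2\}.
$$
With $\max\varnothing=0$, the detector is
$$
\mathcal D_m(k)=\max_{(\ell_1,\ell_2)\in\mathcal S_k}\frac{(k-\ell_2)^2\,|\mathcal U(m+\ell_1,m+\ell_2,m+k)|}{m\,g\big(k/m,\,1+\ell_1/m,\,(k-\ell_2)/m\big)},
$$
where
$$
g(t,L,r)=r\,\Phi\Big(\frac{1+t}r\Big)\Big(1+\frac rL\Big)w(t)
$$
and $w$ is positive, continuous and nondecreasing on $[0,\infty)$. Except in Section 3.2, we take
$$
\Phi(z)=z^{1-\beta},\qquad 0<\beta<1,\qquad\text{and write}\quad q=\frac1{1-\beta}.
$$
The choice $w(t)=\log^{2-\beta}(e+t)$ gives exactly the detector of BHT.

The horizon $M_m\in\mathbb N\cup\{\infty\}$ satisfies $M_m/m\to a\in(0,\infty]$. An alarm is raised if $\mathcal D_m^*=\sup_{2\le k\le M_m}\mathcal D_m(k)$ exceeds a critical value.

### 2.1 Assumptions

**Assumption 2.1.** $X_n=f(\varepsilon_n,\varepsilon_{n-1},\dots)$, where $f$ is measurable and the $\varepsilon_n$ are i.i.d.

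Following Hörmann and Kokoszka (2010), take mutually independent copies $\{\varepsilon^{(n)}_t\}_t$, $n\in\mathbb Z$, of the innovation sequence, independent of it, and set
$$
X_n^{(r)}=f(\varepsilon_n,\dots,\varepsilon_{n-r+1},\varepsilon^{(n)}_{n-r},\varepsilon^{(n)}_{n-r-1},\dots).
$$
Let $(X_\infty,X_\infty^{(1)},X_\infty^{(2)},\dots)$ be a copy of $(X_0,X_0^{(1)},X_0^{(2)},\dots)$ built from fresh innovations.

**Assumption 2.2.** There are measurable functions $h_0$ and $H$ such that
$$
h(X_i,X_j)=H(X_i,X_j)+h_0(X_i)+h_0(X_j)\quad\text{a.s. for all integers } i\neq j.
$$
The function $H$ is symmetric, belongs to $L^2(F\times F)$, and is degenerate: $\int H(x,y)F(dy)=0$ for $F$-a.e. $x$.

This holds for every $h\in L^2(F\times F)$, with $H$ the degenerate Hoeffding part $\bar h$ of $h$. The function $h_0$ cancels in (2.1). Write $H_{ij}=H(X_i,X_j)$ and $H^{(r)}_{ij}=H(X_i^{(r)},X_j^{(r)})$.

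**Assumption 2.3.** For some $p\ge2$, $[H_{0\infty}]_p<\infty$ and
$$
\sum_{r\ge1}\theta_p(r)<\infty,\qquad\text{where}\quad\theta_p(r)=\sup_{1\le j\le\infty}\big[H_{0j}-H^{(r)}_{0j}\big]_p .
$$

Coefficients of this kind were used by Hsing and Wu (2004) and Giraudo (2021) to obtain normal limits. For independent data, $\theta_p\equiv0$.

**Assumption 2.4.** The exponent $p$ satisfies $p\ge q$, with $p>2$ if $\beta=1/2$, and
$$
\sum_{l\ge0}w(2^l)^{-p}<\infty.\tag{2.2}
$$

Condition (2.2) allows $w(t)=\log^\gamma(e+t)$ for every $\gamma>1/p$. Our last requirement is the tail condition
$$
\lim_{x\to\infty}x^{q}\,\mathsf P(|H_{0j}|>x)=0\qquad\text{for each integer } j\ge1.\tag{2.3}
$$
It follows from Assumption 2.3 when $p>q$. By Lemma A.1, Assumptions 2.2 and 2.3 hold, and so does (2.3) if $p\ge q$, whenever
$$
\|h(X_0,X_\infty)\|_p+\sum_{r\ge1}\sup_{1\le j\le\infty}\big\|h(X_0,X_j)-h(X_0^{(r)},X_j^{(r)})\big\|_p<\infty.\tag{2.4}
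$$
Any function of the form $h_0(x)+h_0(y)$ may be subtracted from $h$ before checking (2.4).

**Example 2.1.** Suppose $|h(x,y)-h(x',y)|\le C\rho(x,x')^\alpha$. Then (2.4) holds if $\mathsf E\rho(X_0,x_0)^{\alpha p}<\infty$ for some $x_0$ and $\sum_r\|\rho(X_0,X_0^{(r)})^\alpha\|_p<\infty$. This includes $h=\rho$, whether or not the space has negative type.

**Example 2.2.** Let $h(x,y)=\mathbf 1\{\rho(x,y)\le\epsilon\}$. Suppose that $\mathsf P(|\rho(X_0,X_j)-\epsilon|\le z)\le Cz$ uniformly in $1\le j\le\infty$, and that $e_r=\mathsf E\rho(X_0,X_0^{(r)})$ decays geometrically. The two indicators in (2.4) differ with probability at most $2Cz+2e_r/z$. Optimizing over $z$ gives (2.4) for all $p$. If $F$ is uniform on the unit circle with arc distance and $0<\epsilon<\pi$, the eigenvalues are $\sin(\ell\epsilon)/(\pi\ell)$, which are not absolutely summable.

**Example 2.3.** Consider the energy kernel $\|x-y\|$ on a separable normed space. We may replace it by $h(x,y)=\|x-y\|-\|x\|-\|y\|$, which satisfies $h(0,y)=0$ and
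$$
|h(x,y)-h(x',y)|\le2\min\{\|x-x'\|,\|y\|\}\le2\|x-x'\|^{1/2}\|y\|^{1/2}.
$$
Let $X_n=\sigma_n\xi_n$, where the $\xi_n$ are i.i.d. and independent of a real causal process $\{\sigma_n\}$ with $\sigma_0\in L^p$ and $\sum_r\|\sigma_0-\sigma_0^{(r)}\|_p^{1/2}<\infty$. Independent data are a special case. By independence and the Cauchy–Schwarz inequality, (2.4) holds if $\mathsf E\|\xi_0\|^{p/2}<\infty$.

For $\beta\ne1/2$ we thus need $\max\{1,q/2\}$ moments of $\xi_0$, whereas BHT need more than $\max\{2,q\}$. At their default $\beta=0.95$, this is 10 moments instead of more than 20.

## 3 Asymptotic theory

Let $\lambda_\ell$ be the nonzero eigenvalues of the integral operator with kernel $H$ on $L^2(F)$, and let $\phi_\ell$ be corresponding orthonormal eigenfunctions. By Lemma B.4, the series
$$
\mu=\sum_{j\ge1}\mathsf EH_{0j},\qquad\Sigma_{\ell\ell'}=\sum_{j\in\mathbb Z}\operatorname{Cov}\big(\phi_\ell(X_0),\phi_{\ell'}(X_j)\big)
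$$
converge absolutely. Let $W_\ell$ be jointly Gaussian centered Brownian motions with $\mathsf EW_\ell(t)W_{\ell'}(t')=\Sigma_{\ell\ell'}(t\wedge t')$. For $0\le u\le v\le t$, put
$$
Z_\ell=\frac{t-v}{1+u}W_\ell(1+u)-\big(W_\ell(1+t)-W_\ell(1+v)\big),\qquad\sigma^2=\frac{(t-v)^2}{1+u}+t-v,
$$
and
$$
Q(t,u,v)=\sum_\ell\lambda_\ell\big(Z_\ell^2-\Sigma_{\ell\ell}\sigma^2\big)+2\mu\sigma^2,\qquad
\Gamma(t)=\sup_{(u,v)\in\mathcal S(t)}\frac{|Q(t,u,v)|}{g(t,1+u,t-v)}.\tag{3.1}
$$
The ratio is zero when $v=t$. The series converges locally uniformly in probability by Lemma B.5.

**Theorem 3.1.** *Suppose Assumptions 2.1–2.4 and (2.3) hold. Then, for every scheme, $\Gamma$ is continuous and $\sup_t\Gamma(t)$ has moments of all orders. There are versions of $\mathcal D_m$ and $\Gamma$ on one probability space such that*
$$
\sup_{k\ge2}|\mathcal D_m(k)-\Gamma(k/m)|\xrightarrow{\mathsf P}0 .
$$
*In particular, for finite and open-ended horizons, $\mathcal D_m^*$ converges in distribution to $\Gamma_a^*=\sup_{0<t<a}\Gamma(t)$.*

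For comparison, let $Y(x)=(|\lambda_\ell|^{1/2}\phi_\ell(x))_\ell$. The hypotheses of BHT include Assumption 2.1 and the following:

- $h\in L^2(F\times F)$ and $\sum|\lambda_\ell|<\infty$;
- $Y:\mathcal X\to\ell^2$ is $\alpha$-Hölder, and $\mathsf E\|Y(X_0)\|^{p_0}<\infty$ for some $p_0>\max\{4,2q\}$;
- $\sum_r\|\rho(X_0,X_0^{(r)})^\alpha\|_{p_0}^\eta<\infty$ for some $0<\eta<1$;
- the eigenfunction expansion of $\bar h$ holds a.s. at each $(X_i,X_j)$, $i\ne j$.

**Proposition 3.1.** *These conditions, with $w(t)=\log^{2-\beta}(e+t)$, imply those of Theorem 3.1 with $p=p_0/2$. Under them $Q=\sum_\ell\lambda_\ell(Z_\ell^2-\sigma^2)$, so that $\Gamma$ is the limit obtained by BHT.*

### 3.1 Necessity of the conditions

In this subsection the scheme is the Page scheme or the full scheme.

**Theorem 3.2.** *(i) Suppose Assumptions 2.1–2.4 hold but (2.3) fails. Then, for some $\kappa>0$ and all large $y$,*
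$$
\limsup_{m\to\infty}\mathsf P(\mathcal D_m^*>y)\ge\kappa y^{-q},
$$
*while $\Gamma_a^*$ still has moments of all orders. Hence $\mathcal D_m^*$ does not converge in distribution to $\Gamma_a^*$.*

*(ii) Let the $X_j$ be i.i.d. and let $h$ be any symmetric measurable kernel. Let $\beta\ne1/2$, and let (2.2) hold with $p=\max\{2,q\}$. Then $\mathcal D_m^*$ has a weak limit with finite $q$th moment if and only if Assumption 2.2 holds and $x^q\mathsf P(|H(X_1,X_2)|>x)\to0$. In that case the limit is $\Gamma_a^*$.*

Thus, without (2.3), critical values taken from $\Gamma_a^*$ fail to control false alarms at all sufficiently small nominal levels. The next result concerns the dependence condition and the exponent $\beta=1/2$.

**Proposition 3.2.** *(i) Let $\omega_r\downarrow0$ with $\sum_{r\ge0}\omega_r=\infty$. There is a Gaussian process in $\ell^2$ satisfying Assumption 2.1 such that, for $h=H=\langle\cdot,\cdot\rangle$, we have $\theta_p(r)\le C_p\omega_r$ for every $p$, but $\mathcal D_m^*\to\infty$ in probability.*

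*(ii) For $\beta=1/2$, there are i.i.d. data and a degenerate $h\in L^2(F\times F)$ of rank two for which $\{\mathcal D_m^*\}$ is not tight.*

### 3.2 Logarithmic weights

With lighter tails, the power $z^{1-\beta}$ can be replaced by a logarithm.

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.2 hold and that, for some $\kappa\ge0$ and all $s\ge2$,*
$$
\|H_{0\infty}\|_s+\sum_{r\ge1}\sup_{1\le j\le\infty}\|H_{0j}-H_{0j}^{(r)}\|_s\le Cs^\kappa .
$$
*Let $\Phi(z)=\log^\gamma(ez)$ with $\gamma>1+\kappa$, and let (2.2) hold for some $p\ge2$. Then the conclusions of Theorem 3.1 hold.*

For bounded $H$ one may take $\kappa=0$ under independence. One may take $\kappa=1$ if $\theta_2(r)$ decays geometrically, because $\|\xi\|_s\le\|\xi\|_\infty^{1-2/s}\|\xi\|_2^{2/s}$. Bastian and Kutta (2025) treat logarithmic weights, including the critical one, for norms of sub-Gaussian partial sums. Theorem 3.3 requires no such representation of the statistic, but we do not claim that its range of $\gamma$ is optimal.

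## 4 Implementation

The calibration of BHT estimates the trace and requires gaps between eigenvalues. We instead use subsampling (Politis and Romano, 1994).

Choose integers $m'\to\infty$ and $M'$ with $M'/m'\to a$ and $m'+M'=o(m)$. For $0\le i\le m-m'-M'$, let $D^*_{m,i}$ be the value of $\max_{2\le k\le M'}\mathcal D_{m'}(k)$ computed from $X_{i+1},\dots,X_{i+m'+M'}$. Let $\widehat F_m$ be the empirical distribution function of these values, and $\widehat c_\alpha$ its $(1-\alpha)$-quantile.

**Theorem 4.1.** *Under the conditions of Theorem 3.1, $\widehat F_m(y)\to\mathsf P(\Gamma_a^*\le y)$ in probability at each continuity point $y$. If $\Gamma_a^*$ has a continuous distribution, then $\mathsf P(\mathcal D_m^*>\widehat c_\alpha)\to\alpha$ for $0<\alpha<1$.*

## 5 Conclusion

The null theory of these monitoring rules is governed by the off-diagonal values of the degenerate kernel. It does not require summable eigenvalues. The exact moment condition at $\beta=1/2$ and the smallest admissible logarithmic exponent remain open.

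## Appendix A. Miscellaneous statements

**Lemma A.1.** *Under (2.4), $H=\bar h$ satisfies Assumptions 2.2 and 2.3, and $H_{0j}\in L^p$ for all $j\ge1$.*

*Proof.* Let $h_1(x)=\int h(x,y)F(dy)$. Then $h_1(X_0)-h_1(X_0^{(r)})$ is the conditional expectation of $h(X_0,X_\infty)-h(X_0^{(r)},X_\infty^{(r)})$ given $(X_0,X_0^{(r)})$. By Jensen's inequality, (2.4) passes from $h$ to $\bar h$. Finally, $H_{0j}^{(1)}$ has the law of $H_{0\infty}$, so $H_{0j}\in L^p$. ∎

*Proof of Proposition 3.1.* Take $H(x,y)=\langle Y(x),JY(y)\rangle$ with $J=\operatorname{diag}(\operatorname{sgn}\lambda_\ell)$. Assumption 2.2 then holds. Hölder's inequality gives $H_{0\infty}\in L^{p_0/2}$ and
$$
\theta_{p_0/2}(r)\le C\|\rho(X_0,X_0^{(r)})^\alpha\|_{p_0},
$$
which is summable. Since $p_0/2>\max\{2,q\}$, Assumption 2.4 and (2.3) follow.

As $X_j^{(j)}$ is independent of $X_0$,
$$
\sum_\ell|\lambda_\ell\,\mathsf E\phi_\ell(X_0)\phi_\ell(X_j)|\le\mathsf E\big(\|Y(X_0)\|\,\|Y(X_j)-Y(X_j^{(j)})\|\big).
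$$
The right side is summable over $j\ge1$. Fubini's theorem gives $2\mu=\sum_\ell\lambda_\ell(\Sigma_{\ell\ell}-1)$, which we insert in (3.1). ∎

## Appendix B. Preliminary lemmas

For an array $G=(G_{ij})_{i<j}$ and intervals $A_1,A_2$ with $n_1,n_2$ elements, define
$$
\mathcal M_G(A_1,A_2)=\max_{I\subseteq A_1,\,J\subseteq A_2}\Big|\sum_{i\in I,\ j\in J,\ i<j}G_{ij}\Big|,
$$
where $I$ and $J$ range over intervals. We use three standard inequalities, valid for $s\ge2$.

*Decoupling* (de la Peña and Giné, 1999, Theorem 3.1.1). Let the $\zeta_i$ be independent, let $(\zeta_i')$ be an independent copy, and let the $f_{ij}$ take values in a separable Banach space. The $L^s$ norm of $\sum_{i\ne j}f_{ij}(\zeta_i,\zeta_j)$ is at most an absolute constant times that of $\sum_{i\ne j}f_{ij}(\zeta_i,\zeta'_j)$.

*Marcinkiewicz–Zygmund.* If real variables $\xi_i$ are conditionally independent and centered given some $\sigma$-field, then $\|\sum\xi_i\|_s^2\le4s\sum\|\xi_i\|_s^2$.

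*Rosenthal* (see Pinelis, 1994). For independent centered $\xi_i$ in a Hilbert space,
$$
\mathsf E\Big\|\sum\xi_i\Big\|^s\le C_s\Big\{\Big(\sum\mathsf E\|\xi_i\|^2\Big)^{s/2}+\sum\mathsf E\|\xi_i\|^s\Big\}.
$$

The first lemma is a maximal form of known moment bounds (Giné et al., 2000).

**Lemma B.1.** *Let $G_{ij}=\mathsf f(\zeta_i,\zeta_j)$, where the $\zeta_i$ are i.i.d. and $\mathsf f$ is degenerate in each argument, but not necessarily symmetric. For $s\ge2$ and an absolute constant $C_0$,*
$$
\|\mathcal M_G\|_s\le C_0s\sqrt{n_1n_2}\,\|\mathsf f\|_s,\qquad
\|\mathcal M_G\|_s\le C_s\sqrt{n_1n_2}\,\big(\|\mathsf f\|_2+(n_1\wedge n_2)^{1/s-1/2}\|\mathsf f\|_s\big).
$$

*Proof.* Apply decoupling to the vector of all rectangle sums, with the maximum norm. Each decoupled rectangle sum is a signed sum of four terms
$$
T_{xy}=\sum_{i\in A_1,\,i\le x}\ \sum_{j\in A_2,\,j\le y}\mathbf 1\{i<j\}\,\mathsf f(\zeta_i,\zeta'_j).
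$$
Given $\zeta'$, $\max_y|T_{xy}|$ is a submartingale in $x$. Given $\zeta$, $T_{\infty y}$ is a martingale in $y$. Two applications of Doob's inequality give $\|\mathcal M_G\|_s\le C\|T\|_s$, where $T=T_{\infty\infty}$ and $C$ is absolute. The first bound follows from two applications of the Marcinkiewicz–Zygmund inequality.

For the second, let $F_j=\sum_{i\in A_1,i<j}\mathsf f(\zeta_i,\cdot)$. Rosenthal's inequality, conditionally on $\zeta$, yields
$$
\mathsf E|T|^s\le C\,\mathsf E\Big(\sum_{j\in A_2}\|F_j\|_{L^2}^2\Big)^{s/2}+C\sum_{j\in A_2}\mathsf E|F_j(\zeta_j')|^s .
$$
The last sum is at most $Cn_2n_1^{s/2}\|\mathsf f\|_s^s$. The vector $(F_j)_j$ is a sum of $n_1$ independent centered elements of $(L^2)^{n_2}$. By Rosenthal's inequality again, the first term is at most $C(n_1n_2)^{s/2}\|\mathsf f\|_2^s+Cn_1n_2^{s/2}\|\mathsf f\|_s^s$. ∎

Say that $G$ has *range $r$* if $G_{ij}=\mathsf g(\chi_i,\chi_j)$, where:

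- $\{\chi_i\}$ is stationary;
- subfamilies whose index sets are at mutual distance at least $r$ are jointly independent;
- $\mathsf g$ is symmetric and degenerate for the law of $\chi_0$.

The reduction to independent data by residue classes in the next proof is in the spirit of Giraudo (2021).

**Lemma B.2.** *Let $G$ have range $r$.*

*(i) For $s\ge2$, $\|\mathcal M_G\|_s\le Csr\sqrt{n_1n_2}\sup_{j\ge1}\|G_{0j}\|_s$, with $C$ absolute. If the entries with $j-i<r$ are set to zero, the supremum can be replaced by $\|G_{0r}\|_s$.*

*(ii) Let $s>p>2$ and $\sup_{j\ge1}[G_{0j}]_p\le1$. With $\psi(z)=(z\wedge z^{-1})^{p/2-1}$, for all $x>0$,*
$$
\mathsf P\big(\mathcal M_G>xr\sqrt{n_1n_2}\big)\le C_{p,s}\Big\{x^{-s}+\psi\Big(\frac{n_1\wedge n_2}r\Big)x^{-p}\Big\}.
$$

*Proof.* Each pair of integers has a unique representation $i=u+2r\alpha$, $j=u+e+2r\alpha'$ with $1\le u\le2r$ and $-r\le e<r$. For a fixed class $(u,e)$, the pairs $\zeta_\alpha=(\chi_{u+2r\alpha},\chi_{u+e+2r\alpha})$ are i.i.d. Moreover, $j-i\ge r$ exactly when $\alpha<\alpha'$, and $0<j-i<r$ exactly when $\alpha=\alpha'$ and $e>0$.

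At most $4(n_1\wedge r)(n_2\wedge r)$ classes meet $A_1\times A_2$. Within a class, $\alpha$ and $\alpha'$ run over intervals with at most $n_1'=\lceil n_1/r\rceil$ and $n_2'=\lceil n_2/r\rceil$ elements. Put $\nu=n_1'\wedge n_2'$. The contribution of a class to $\mathcal M_G$ is bounded by the sum of two terms:

- a maximum as in Lemma B.1, whose kernel $\mathsf f$ has the law of $G_{0r}$;
- if $e>0$, a sum of at most $\nu$ independent copies of $|G_{0e}|$.

With $z=(n_1\wedge n_2)/r$, we have
$$
K:=(n_1\wedge r)(n_2\wedge r)\sqrt{n_1'n_2'}\le2r\sqrt{n_1n_2}\,(z\wedge1)^{1/2}.\tag{B.1}
$$
Part (i) follows from Lemma B.1 and Minkowski's inequality.

For (ii), truncate at $\tau=x\sqrt\nu$. Split $\mathsf f$ into the degenerate Hoeffding parts of $\mathsf f\mathbf 1\{|\mathsf f|\le\tau\}$ and $\mathsf f\mathbf 1\{|\mathsf f|>\tau\}$. Taking the degenerate part multiplies $L^2$ and $L^s$ norms by at most four. Split the copies of $|G_{0e}|$ by plain truncation.

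The lower parts have second moment at most $C$ and $s$th absolute moment at most $C\tau^{s-p}$. The upper parts have second moment at most $C\tau^{2-p}$. By Rosenthal's inequality, the sum of the lower parts of $\nu$ copies of $|G_{0e}|$ has $L^s$ norm at most $C(\nu+\nu^{1/s}\tau^{1-p/s})$. Together with Lemma B.1, this gives $\mathcal M_G\le\mathcal M'+\mathcal M''$, where
$$
\|\mathcal M'\|_s^s\le CK^s\big(1+\nu^{1-s/2}\tau^{s-p}\big),\qquad\|\mathcal M''\|_2^2\le CK^2\tau^{2-p}.
$$
Markov's inequality yields $\mathsf P(\mathcal M_G>Kx)\le C(x^{-s}+\nu^{1-p/2}x^{-p})$. To conclude, use $\nu\ge z$ when $z\ge1$, and the factor $z^{1/2}$ in (B.1) when $z<1$. ∎

For the rest of this appendix, Assumptions 2.1–2.3 hold. We use a dyadic selection that BHT employ for long-run covariance estimation. Let $r_k$ minimize $\theta_p$ over $[2^k,2^{k+1})$, so that $r_0=1$. Set $H^{[0]}=H^{(1)}$ and $\vartheta_0=[H_{0\infty}]_p$. For $k\ge1$, set
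$$
H^{[k]}=H^{(r_k)}-H^{(r_{k-1})},\qquad\vartheta_k=\theta_p(r_k)+\theta_p(r_{k-1}).
$$
The array $H^{[k]}$ has range $r_k$; for $k\ge1$, take $\chi_i=(X_i^{(r_k)},X_i^{(r_{k-1})})$. Also
$$
\sup_j[H^{[k]}_{0j}]_p\le C\vartheta_k,\qquad\sum_kr_k\vartheta_k\le\vartheta_0+6\sum_r\theta_p(r),\qquad H_{ij}=\sum_kH^{[k]}_{ij}\ \text{ a.s.}
$$

**Lemma B.3.** *Let $G=\sum_{k\ge k_0}H^{[k]}$ and $\Theta=\sum_{k\ge k_0}r_k\vartheta_k$. Then $\|\mathcal M_G\|_2\le C\Theta\sqrt{n_1n_2}$ and, for $x>0$,*
$$
\mathsf P\big(\mathcal M_G>x\Theta\sqrt{n_1n_2}\big)\le C\{x^{-s}+\Psi(n_1\wedge n_2)x^{-p}\}.\tag{B.2}
$$
*Here $s=2$ and $\Psi=0$ if $p=2$. If $p>2$, then $s=p+1$ and $\Psi\geq0$ satisfies $\sum_{l\ge0}\Psi(2^l)\le C$. The constants depend only on $p$.*

*Proof.* We may assume $\Theta>0$ and ignore levels with $\vartheta_k=0$. The $L^2$ bound follows from Lemma B.2(i), and it settles the case $p=2$.

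Let $p>2$. Put $\xi_k=\mathcal M_{H^{[k]}}/(r_k\vartheta_k\sqrt{n_1n_2})$ and $\psi_k=\psi((n_1\wedge n_2)/r_k)$. The two terms in the tail bound of Lemma B.2(ii) are equal at $x=1/\psi_k$. Hence
$$
[\xi_k\mathbf 1\{\xi_k\le1/\psi_k\}]_{p+1}\le C,\qquad[\xi_k\mathbf 1\{\xi_k>1/\psi_k\}]_p\le C\psi_k^{1/p}.
$$
Summing the two parts separately over $k$ gives (B.2) with
$$
\Psi(n)=\Big(\Theta^{-1}\sum_{k\ge k_0}r_k\vartheta_k\,\psi(n/r_k)^{1/p}\Big)^p .
$$
Finally, $\Psi\le\Psi^{1/p}$, and $\sum_l\psi(2^l/r)^{1/p}\le C$ uniformly in $r$. ∎

**Lemma B.4.** *Let $\delta_\ell(r)=\|\phi_\ell(X_0)-\phi_\ell(X_0^{(r)})\|_2$. Then $\sum_\ell\lambda_\ell^2\delta_\ell(r)^2\le C\theta_p(r)^2$. The series defining $\mu$ and $\Sigma_{\ell\ell'}$ converge absolutely.*

*Proof.* Let $\mathcal A$ be generated by the $r$ most recent innovations of each of $X_0$ and $X_\infty$. Let $\mathcal B$ be generated by $\mathcal A$ and all innovations of $X_\infty$. The variables $H_{0\infty}$ and $H^{(r)}_{0\infty}$ are conditionally i.i.d. given $\mathcal A$. The variables $H_{0\infty}$ and $H(X_0^{(r)},X_\infty)$ are conditionally i.i.d. given $\mathcal B$. By Parseval's identity,
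$$
\begin{aligned}
\sum_\ell\lambda_\ell^2\delta_\ell(r)^2&=\|H_{0\infty}-H(X_0^{(r)},X_\infty)\|_2^2=2\mathsf E\operatorname{Var}(H_{0\infty}\mid\mathcal B)\\
&\le2\mathsf E\operatorname{Var}(H_{0\infty}\mid\mathcal A)=\|H_{0\infty}-H^{(r)}_{0\infty}\|_2^2 .
\end{aligned}
$$
This proves the first claim. Degeneracy gives $\mathsf EH^{(j)}_{0j}=0$ and $\mathsf E\phi_\ell(X_0)=0$. Thus, for $j\ge1$, we have $|\mathsf EH_{0j}|\le C\theta_p(j)$ and $|\mathsf E\phi_\ell(X_0)\phi_{\ell'}(X_j)|\le\delta_{\ell'}(j)$. Both bounds are summable. ∎

Extend arrays symmetrically and let $S_G(x,y)=\sum_{0<i\le x,\,0<j\le y,\,i\ne j}G_{ij}$ for integers $x,y\ge0$. Extend $S_G$ to real arguments by bilinear interpolation.

**Lemma B.5.** *In $C([0,\infty)^2)$ with the locally uniform topology, $V_m(t,t')=m^{-1}S_H(mt,mt')$ converges in distribution to*
$$
V(t,t')=\sum_\ell\lambda_\ell\{W_\ell(t)W_\ell(t')-\Sigma_{\ell\ell}(t\wedge t')\}+2\mu(t\wedge t').
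$$
*The series converges locally uniformly in probability.*

*Proof.* Let $H_L(x,y)=\sum_{\ell\le L}\lambda_\ell\phi_\ell(x)\phi_\ell(y)$ and $K=H-H_L$. Put
$$
\mu_K=\sum_{j\ge1}\mathsf EK_{0j}=\mu-\tfrac12\sum_{\ell\le L}\lambda_\ell(\Sigma_{\ell\ell}-1).
$$

*Step 1: the finite-rank part.* A centered, square-integrable, vector-valued causal Bernoulli shift with summable $L^2$ approximation errors satisfies the functional central limit theorem with its long-run covariance (Aue et al., 2009, Theorem A.1). By Lemma B.4, this applies to $(\phi_\ell(X_j))_{\ell\le L}$. The omitted diagonal terms $\sum_i\phi_\ell^2(X_i)$ are handled by the ergodic theorem. Hence, jointly for finitely many values of $L$,
$$
V_{m,L}(t,t'):=m^{-1}S_{H_L}(mt,mt')+2\mu_K(t\wedge t')\ \Rightarrow\ V^L(t,t'),
$$
where $V^L$ is $V$ with the series truncated at $L$.

*Step 2: the remainder.* Define $K^{[k]}$ from $K$ using the same $r_k$. Lemma B.4 and the Cauchy–Schwarz inequality give $\sup_j\|K_{0j}-K_{0j}^{(r)}\|_1\le C_L\theta_p(r)$. Thus $K_{ij}=\sum_kK_{ij}^{[k]}$ in $L^1$, and $\sup_j\|K^{[k]}_{0j}\|_1\le C_L\vartheta_k$.

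For independent arguments there is a bound free of $L$. Changing one argument at a time,
$$
\|K_{0\infty}-K^{(r)}_{0\infty}\|_2\le2\Big(\sum_{\ell>L}\lambda_\ell^2\delta_\ell(r)^2\Big)^{1/2}\le C\theta_p(r).
$$
Consequently $\|K^{[k]}_{0r_k}\|_2\le C(\vartheta_k\wedge\|K_{0\infty}\|_2)$.

Split $S_{K^{[k]}}=S_k^{\rm far}+S_k^{\rm near}$ according to whether $|i-j|\ge r_k$. Lemma B.2(i) gives
$$
N^{-1}\mathsf E\max_{x,y\le N}|S_k^{\rm far}(x,y)|\le Cr_k(\vartheta_k\wedge\|K_{0\infty}\|_2).
$$
At integer arguments,
$$
S_k^{\rm near}(x,y)=\sum_{j=1}^{r_k-1}\Big(\sum_{0<i\le x\wedge(y-j)}+\sum_{0<i\le y\wedge(x-j)}\Big)K^{[k]}_{i,i+j}.
$$
Let $\mu_k=\sum_{0<j<r_k}\mathsf EK^{[k]}_{0j}$. By the ergodic theorem and uniform integrability,
$$
N^{-1}\mathsf E\max_{x,y\le N}|S^{\rm near}_k(x,y)-2\mu_k(x\wedge y)|\to0 .
$$
This quantity is at most $C_Lr_k\vartheta_k$ for all $N$. Since $\mathsf EK^{[k]}_{0j}=0$ for $j\ge r_k$, Fubini's theorem gives $\sum_k\mu_k=\mu_K$. Dominated convergence in $k$ now shows that, for every $T$,
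$$
\limsup_m\mathsf E\sup_{[0,T]^2}|V_m-V_{m,L}|\le T\epsilon_L,\qquad\epsilon_L=C\sum_kr_k(\vartheta_k\wedge\|K_{0\infty}\|_2).
$$
As $\|K_{0\infty}\|_2^2=\sum_{\ell>L}\lambda_\ell^2$, we have $\epsilon_L\to0$.

*Step 3: passage to the limit.* By Steps 1 and 2 and Fatou's lemma, $\mathsf E\sup_{[0,T]^2}|V^L-V^{L'}|\le T(\epsilon_L+\epsilon_{L'})$. So $V^L$ converges locally uniformly in probability to a continuous limit $V$. Theorem 3.2 of Billingsley (1999), on interchanging the limits in $m$ and $L$, gives $V_m\Rightarrow V$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proofs of the limit theorems

For an array $G$ and $2\le m\le b\le c\le d-2$, let $n=d-c$ and
$$
U(c,d)=\sum_{c<i<j\le d}G_{ij},\qquad R=\sum_{0<i\le b}\ \sum_{c<j\le d}G_{ij}.
$$
Define
$$
D_m^G(b,c,d)=\frac{1}{\Phi(d/n)\,w(d/m-1)}\left|\frac{2R}{b+n}-\frac{2n\,U(0,b)}{(b+n)(b-1)}-\frac{2b\,U(c,d)}{(b+n)(n-1)}\right|.\tag{C.1}
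$$
Almost surely, $\mathcal D_m(k)=\max_{\mathcal S_k}D_m^H(m+\ell_1,m+\ell_2,m+k)$. The three terms inside the absolute value are bounded by $2|R|/(b+n)$, $4|U(0,b)|/b$ and $4|U(c,d)|/n$.

**Lemma C.1.** *Let Assumptions 2.1–2.4 hold, and let $G$ and $\Theta$ be as in Lemma B.3.*

*(i) For $y\ge y_0>0$ and $T\ge0$,*
$$
\mathsf P\Big(\sup_{b,c,\ d\ge(1+T)m}D_m^G>y\Theta\Big)\le Cy^{-p}\,\Omega(T),\qquad\Omega(T)=\sum_{l\ge0}w\big(T\vee(2^{l-1}-1)\big)^{-p}.
$$
*The constant depends only on $y_0,p,\beta,w$. Moreover, $\Omega(0)<\infty$ and $\Omega(T)\to0$ as $T\to\infty$.*

*(ii) If (2.3) holds, then for all $T,y>0$,*
$$
\lim_{\delta\downarrow0}\limsup_m\mathsf P\Big(\max_{d\le(1+T)m,\ n\le\delta m}D_m^H>y\Big)=0 .
$$

*Proof.* Assumption 2.4 gives $p\ge q$ and $\varsigma:=s/q-1>0$. By (B.2), for each $y_0>0$,
$$
z\,\mathsf P\big(\mathcal M_G>y\Theta\Phi(z)\sqrt{n_1n_2}\big)\le Cy^{-p}\{z^{-\varsigma}+\Psi(n_1\wedge n_2)\},\qquad z\ge1,\ y\ge y_0.\tag{C.2}
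$$
Let $N,B,\nu$ denote powers of two with $B,\nu\le N$. For $0\le i<N/\nu$ put $J_i=(i\nu,(i+2)\nu]$, and set
$$
\xi_{N,\nu}=\max_i\frac{\mathcal M_G(J_i,J_i)}{\nu\,\Phi(N/\nu)},\qquad
\eta_{N,B,\nu}=\max_i\frac{\mathcal M_G((0,B],J_i)}{(B+\nu)\Phi(N/\nu)}.
$$
Apply a union bound and (C.2) with $z=N/\nu$. For $\eta$, replace $y$ by $y(B+\nu)/\sqrt{2B\nu}$ and use $p\ge2$. This gives
$$
\mathsf P(\xi_{N,\nu}>y\Theta)\le Cy^{-p}\{(\nu/N)^\varsigma+\Psi(2\nu)\},\tag{C.3}
$$
$$
\mathsf P(\eta_{N,B,\nu}>y\Theta)\le Cy^{-p}\Big(\frac B\nu\wedge\frac\nu B\Big)\{(\nu/N)^\varsigma+\Psi(B\wedge2\nu)\}.
$$
The first bound is summable over $\nu$, and the second over $(B,\nu)$, uniformly in $N$. Therefore $Y_N=\max_{B,\nu\le N}(\xi_{N,\nu}\vee\eta_{N,B,\nu})$ satisfies $\mathsf P(Y_N>y\Theta)\le Cy^{-p}$.

(i) Round $d,b,n$ up to powers of two $N,B,\nu$. Then $(c,d]$ lies in some $J_i$, and $\Phi(N/\nu)\le C\Phi(d/n)$. Hence
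$$
w(d/m-1)D_m^G\le C(\eta_{N,B,\nu}+\xi_{B,B}+\xi_{N,\nu})\le C(Y_N+Y_B).
$$
Since $m\le B\le N<2d$, the supremum in (i) is at most
$$
C\sup_{N\ge m}\frac{Y_N}{w\big(T\vee(N/(2m)-1)\big)}.
$$
A union bound over $N$ proves the inequality. The claims about $\Omega$ follow from (2.2) and dominated convergence.

(ii) Take $G=H$, $\delta\le1$ and $I=(0,(1+T)m]$. The first two terms in (C.1) contribute at most $C\mathcal M_H(I,I)/(m\Phi(1/\delta))$. By Lemma B.3, the $L^2$ norm of this bound tends to zero as $\delta\downarrow0$, uniformly in $m$.

The third term contributes at most $C\max\xi_{N,\nu}$, over $m\le N\le2(1+T)m$ and $\nu\le2\delta N$. The number of such $N$ is bounded. Fix $\nu_0$. By (C.3), the maximum over $\nu>\nu_0$ exceeds a fixed positive level with probability at most
$$
C\Big(\delta^\varsigma+\sum_{\nu>\nu_0}\Psi(2\nu)\Big).
$$
For $\nu\le\nu_0$,
$$
\xi_{N,\nu}\le C(\nu_0)\,N^{-1/q}\max_{1\le i\le2N,\ 1\le j\le2\nu_0}|H_{i,i+j}|,
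$$
which is $o_{\mathsf P}(1)$ by (2.3) and a union bound. Let $m\to\infty$, then $\delta\to0$, then $\nu_0\to\infty$. ∎

*Proof of Theorem 3.1.* The array $(H_{ij})_{0<i<j}$ is a function of $V_m$, and hence so is the detector. By Lemma B.5 and Skorokhod's representation, we may assume that $V_m\to V$ locally uniformly a.s.

On $\Delta=\{(t,u,v):0\le u\le v\le t\}$, let $\mathbb D$ be the ratio in (3.1), and let
$$
\mathbb D_m(t,u,v)=D_m^H(m+\lfloor mu\rfloor,m+\lfloor mv\rfloor,m+\lfloor mt\rfloor).
$$
We set $\mathbb D_m=0$ if $\lfloor mt\rfloor-\lfloor mv\rfloor<2$. With $S=S_H$,
$$
-n^2\mathcal U=\frac{n^2S(b,b)}{b(b-1)}-\frac{2n}b\{S(b,d)-S(b,c)\}+\frac n{n-1}\{S(d,d)-2S(c,d)+S(c,c)\}.
$$
Divide by $m$ and let $m\to\infty$. The resulting linear functional maps $W_\ell(\cdot)W_\ell(\cdot)$ to $Z_\ell^2$ and the minimum function to $\sigma^2$, so it maps $V$ to $Q$. Hence $\mathbb D_m\to\mathbb D$ a.s., uniformly on each set
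$$
\Delta_{\delta,T}=\Delta\cap\{t\le T,\ t-v\ge\delta\}.
$$
In particular, the convergence holds pointwise on $\Delta$.

By Lemma C.1, for every $y>0$,
$$
\lim_{T\to\infty}\lim_{\delta\downarrow0}\limsup_m\mathsf P\Big(\sup_{\Delta\setminus\Delta_{\delta,T}}\mathbb D_m>y\Big)=0 .
$$
Pointwise convergence and Fatou's lemma give the same statement for $\mathbb D$. It follows that $\sup_\Delta|\mathbb D_m-\mathbb D|\to0$ in probability. Since $\mathcal D_m(k)=\sup_{\mathcal S(k/m)}\mathbb D_m(k/m,\cdot,\cdot)$, the uniform approximation follows.

By monotonicity, $\sup_{\Delta\setminus\Delta_{\delta,T}}\mathbb D\to0$ a.s. as $\delta\downarrow0$ and $T\uparrow\infty$. So $\mathbb D$ is continuous on $\Delta$ and vanishes at infinity. Hausdorff continuity of the scheme makes $\Gamma$ continuous, and therefore $\sup_{2\le k\le M_m}\Gamma(k/m)\to\Gamma_a^*$.

It remains to bound the moments; this step does not use (2.3). Lemma C.1(i) with $T=0$ and Fatou's lemma give $\sup_\Delta\mathbb D\in L^{3/2}$. Each $Q/g$ is an element of the second Gaussian chaos plus a constant bounded by $2|\mu|/w(0)$. For finitely many elements $F_i$ of that chaos and $s\ge2$, hypercontractivity gives
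$$
\big\|\max_i|F_i|\big\|_s\le C_s\big\|\max_i|F_i|\big\|_{3/2}
$$
(de la Peña and Giné, 1999, Section 3.2). Monotone convergence along a countable dense subset of $\{v<t\}$ completes the proof. ∎

*Proof of Theorem 3.3.* Assumption 2.3 holds, so Appendix B applies. For each $s$, choose the $r_k$ by minimizing the $L^s$ coefficients instead of $\theta_p$. Lemma B.2(i) then gives $\|\mathcal M_H\|_s\le Cs^{1+\kappa}\sqrt{n_1n_2}$. Optimizing Markov's inequality over $s$ yields
$$
\mathsf P(\mathcal M_H>x\sqrt{n_1n_2})\le C\exp(-c_0x^{1/(1+\kappa)})
$$
for some $c_0>0$. For $y\ge y_0$ and $z\ge1$,
$$
2\{y\Phi(z)\}^{1/(1+\kappa)}\ge y^{1/(1+\kappa)}+y_0^{1/(1+\kappa)}\log^{\gamma/(1+\kappa)}(ez).
$$
Since $\gamma>1+\kappa$, (C.2) holds for $G=H$ with $\Theta=\varsigma=1$ and $\Psi=0$.

The function $\Phi$ increases from $\Phi(1)=1$ to infinity and satisfies $\Phi(2z)\le C\Phi(z)$. The proof of Lemma C.1 therefore applies with $\nu_0=0$, which removes its only use of (2.3). The proof of Theorem 3.1 is unchanged. ∎

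### C.2 Proofs of necessity

Put $a_0=(a\wedge1)/3$ and $n_m=\lfloor a_0m\rfloor$. For large $m$, both schemes inspect every window $(c,d]\subseteq(m,m+2n_m]$ of length $n\ge2$, paired with some $b\in[m,c]$. Under Assumptions 2.1–2.3, (C.1) and the $L^2$ bound in Lemma B.3 give, uniformly over these windows,
$$
\mathcal D_m^*\ge c_1m^{\beta-1}n^{-\beta}|U(c,d)|-(n/m)^{1-\beta}O_{\mathsf P}(1),\tag{C.4}
$$
where $c_1>0$ and $U$ is formed from $H$. For any kernel, taking $b=c=m$ gives
$$
\mathcal D_m^*\ge c_1m\,|\mathcal U(m,m,m+n_m)|.\tag{C.5}
$$

*Proof of Theorem 3.2(i).* The moment claim was shown in the proof of Theorem 3.1. Since (2.3) fails, $p=q$, and there are $j\ge1$, $\kappa_0>0$ and $x_l\to\infty$ such that
$$
\mathsf P(|H_{0j}|>3x_l)\ge2\kappa_0x_l^{-q}.
$$
The identity
$$
H_{i,i+j}=U(i-1,i+j)-U(i,i+j)-U(i-1,i+j-1)+U(i,i+j-1)
$$
and (C.4) imply that, for some $c_2>0$,
$$
\mathcal D_m^*\ge c_2m^{-1/q}\max_{m<i\le m+n_m}|H_{i,i+j}|-o_{\mathsf P}(1).\tag{C.6}
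$$

By summability, we can choose $r\ge j$ with $\theta_q(r)^q\le\kappa_0/(8r)$. Then
$$
\mathsf P(|H_{0j}-H_{0j}^{(r)}|>x_l)\le\frac{\kappa_0x_l^{-q}}{8r},\qquad\mathsf P(|H^{(r)}_{0j}|>2x_l)\ge\kappa_0x_l^{-q}.
$$
The variables $H^{(r)}_{i,i+j}$ are independent when the indices $i$ are spaced by $2r$. Put $z=\kappa_0n_mx_l^{-q}/(2r)$. If $z\le1$,
$$
\mathsf P\Big(\max_{m<i\le m+n_m}|H_{i,i+j}|>x_l\Big)\ge1-e^{-z}-\frac z4\ge\frac z4 .
$$
Take $m=\lfloor(c_2x_l/(2y))^q\rfloor$. Then $c_2m^{-1/q}x_l\ge2y$, and $z$ tends to $\kappa_0a_0(c_2/(2y))^q/(2r)$, which is below one for large $y$. The claim follows from (C.6). ∎

*Proof of Theorem 3.2(ii).* Sufficiency is Theorem 3.1 with $p=\max\{2,q\}$. For necessity, we first deduce Assumption 2.2 from tightness, adapting the randomization argument of Giné and Zinn (1994).

Write $n=n_m$, and let $\epsilon_1,\dots,\epsilon_n$ be independent random signs, independent of the data. Interchange $X_i$ and $X_{m+i}$ whenever $\epsilon_i=-1$. This preserves the law of $m\,\mathcal U(m,m,m+n)$ and turns it into a polynomial $P$ of degree at most two in the signs. For $i<j$, the coefficient of $\epsilon_i\epsilon_j$ is
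$$
-\frac m2\Big(\frac1{m(m-1)}+\frac1{n(n-1)}+\frac2{mn}\Big)\tilde h_{ij},
$$
where
$$
\tilde h_{ij}=h(X_i,X_j)-h(X_i,X_{m+j})-h(X_{m+i},X_j)+h(X_{m+i},X_{m+j}).
$$
Thus $\mathsf E_\epsilon P^2\ge m^{-2}\sum_{i<j\le n}\tilde h_{ij}^2$. Bonami's inequality $\mathsf E_\epsilon P^4\le81(\mathsf E_\epsilon P^2)^2$ and the Paley–Zygmund inequality give
$$
\mathsf P_\epsilon\big(P^2\ge\tfrac12\mathsf E_\epsilon P^2\big)\ge\frac1{324}.
$$
By (C.5), the sequence $m^{-2}\sum_{i<j\le n}\tilde h_{ij}^2$ is therefore tight. The law of large numbers for $U$-statistics, applied to $\tilde h^2\wedge K$ with $K\to\infty$, forces $\mathsf E\tilde h_{12}^2<\infty$.

By Fubini's theorem, there are points $x',y'$ such that $h(x,y)-h(x,y')-h(x',y)$ belongs to $L^2(F\times F)$. Symmetrize this function and take its degenerate part. This gives Assumption 2.2.

Assumption 2.3 now holds with $p=2$, so (C.4) is available. If the tail condition failed, the argument for (i), with $r=j=1$ and $H^{(1)}=H$, would give $\limsup_m\mathsf P(\mathcal D_m^*>y)\ge\kappa y^{-q}$ for all large $y$. No weak limit could then have a finite $q$th moment. ∎

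*Proof of Proposition 3.2.* (i) Let $\pi_k=\omega_{k-1}-\omega_k$, and let $\varepsilon_{n,k}$ be i.i.d. standard normal. Set
$$
X_n=\Big(\sqrt{\pi_k/k}\,\sum_{i=0}^{k-1}\varepsilon_{n-i,k}\Big)_{k\ge1}.
$$
The first $r$ coordinates of $X_n$ and $X_n^{(r)}$ agree, so $\theta_p(r)\le C_p\sum_{k>r}\pi_k=C_p\omega_r$.

Let $\bar X$ and $\bar X'$ be the sample means over $(0,m]$ and $(m,m+n_m]$. Adding the diagonal terms gives
$$
-m\,\mathcal U(m,m,m+n_m)\ge m\|\bar X-\bar X'\|^2-O_{\mathsf P}(1).
$$
The contribution of the first $K$ coordinates to $m\|\bar X-\bar X'\|^2$ converges in distribution to $(1+1/a_0)\sum_{k\le K}k\pi_k\mathcal N_k^2$, with i.i.d. standard normal $\mathcal N_k$. This tends to infinity a.s. as $K\to\infty$, because $\sum_kk\pi_k=\sum_r\omega_r=\infty$. Now apply (C.5).

(ii) Let $X_i=(\xi_i,\epsilon_i)$, where $\epsilon_i$ is a random sign independent of $\xi_i$, and let $h((\xi,\epsilon),(\xi',\epsilon'))=\xi\epsilon'+\xi'\epsilon$. By the law of the iterated logarithm, there are increasing integers $N_l$ with
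$$
\mathsf P\Big(\max_{n\le N_l}n^{-1/2}|\epsilon_1+\dots+\epsilon_n|>l^2\Big)\to1 .
$$
Put $m_l=4^lN_l^2$ and $x_l=(m_l/l^3)^{1/2}$. Let $\xi_i$ be symmetric, with mass $l/m_l$ assigned to $\{\pm x_l\}$ for each $l$ and the remaining mass at zero. Then $\mathsf E\xi_1^2=\sum l^{-2}<\infty$.

Take $m=m_l$, and let $\tau$ be the first index after $m$ with $|\xi_\tau|\ge x_l$. Then $\tau\le m+n_m$ with probability tending to one, and the observations after $\tau$ are i.i.d. with the original law. Also
$$
U(\tau-1,\tau+n)-U(\tau,\tau+n)=\xi_\tau\sum_{i=1}^n\epsilon_{\tau+i}+\epsilon_\tau\sum_{i=1}^n\xi_{\tau+i}.
$$
The last term is $O_{\mathsf P}(N_l)=o_{\mathsf P}(\sqrt m)$, uniformly in $n\le N_l$. By (C.4), for some $c_3>0$ and with probability tending to one,
$$
\mathcal D^*_m\ge c_3m^{-1/2}x_ll^2=c_3\sqrt l .
$$
∎

## Appendix D. Proofs for Section 4

*Proof of Theorem 4.1.* Let $D^{[k]}_{m,i}$ be computed like $D^*_{m,i}$, but from the array $H^{(r_k)}$. With $G=H-H^{(r_k)}$,
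$$
|D^*_{m,0}-D^{[k]}_{m,0}|\le\sup_{b,c,d} D^G_{m'}(b,c,d).
$$
By Lemma C.1(i) with $T=0$ and $k_0=k+1$, the right side tends to zero in probability as $k\to\infty$, uniformly in $m$.

Let $\varphi$ be bounded and Lipschitz. The sequence $(D^{[k]}_{m,i})_i$ is stationary and $(m'+M'+r_k)$-dependent. For fixed $k$, the variance of the average of the $\varphi(D^{[k]}_{m,i})$ therefore tends to zero. Letting $m\to\infty$ and then $k\to\infty$ gives
$$
\mathsf E\Big|\int\varphi\,d\widehat F_m-\mathsf E\varphi(D^*_{m,0})\Big|\to0 .
$$
Theorem 3.1 gives $\mathsf E\varphi(D^*_{m,0})\to\mathsf E\varphi(\Gamma_a^*)$, which proves the first claim.

If the limit law is continuous, choose $y_\pm$ with $\mathsf P(\Gamma_a^*\le y_\pm)=1-\alpha\pm\epsilon$. Then $\mathsf P(y_-\le\widehat c_\alpha\le y_+)\to1$. Apply Theorem 3.1 and let $\epsilon\downarrow0$. ∎

## References

Aue, A., Hörmann, S., Horváth, L. and Reimherr, M. (2009). Break detection in the covariance structure of multivariate time series models. *Ann. Statist.* 37.

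Bastian, P. and Kutta, T. (2025). TWIN: Two window inspection for online change point detection. arXiv:2510.11348.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Boniece, B. C., Horváth, L. and Trapani, L. (2025). Sequential monitoring for distributional changepoints using degenerate U-statistics. arXiv:2510.22368.

Boniece, B. C., Horváth, L. and Trapani, L. (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.

Chu, C.-S. J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. *Econometrica* 64.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*. Birkhäuser.

Giné, E. and Zinn, J. (1994). A remark on convergence in distribution of U-statistics. *Ann. Probab.* 22.

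Giraudo, D. (2021). Limit theorems for U-statistics of Bernoulli data. *ALEA* 18. arXiv:1904.07296.

Giraudo, D. (2026). Functional central limit theorems for U-statistics of β-mixing data. arXiv:2605.30999.

Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Ann. Statist.* 38.

Hsing, T. and Wu, W. B. (2004). On weighted U-statistics for stationary processes. *Ann. Probab.* 32.

Kutta, T. and Dörnemann, N. (2025). Monitoring time series with short detection delay. *Electron. J. Stat.* 19.

Leucht, A. (2012). Degenerate U- and V-statistics under weak dependence: asymptotic theory and bootstrap consistency. *Bernoulli* 18.

Leucht, A. and Neumann, M. H. (2013). Dependent wild bootstrap for degenerate U- and V-statistics. *J. Multivariate Anal.* 117.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22.

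Račkauskas, A. and Suquet, C. (2004). Necessary and sufficient condition for the functional central limit theorem in Hölder spaces. *J. Theoret. Probab.* 17.

Račkauskas, A. and Wendler, M. (2020). Convergence of U-processes in Hölder spaces with application to robust detection of a changed segment. *Statist. Papers* 61.

Zhang, Y., Kutta, T. and Shao, X. (2026). Online change-point monitoring for object-valued time series. arXiv:2609.10889.
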